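# Bounded Regret for Conjugate-Prior Markets using a Potential Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Kutty and Sami for learning exponential families from sequential reports, some honest and some adversarial. The original proof moves all attack data behind the honest data, and then applies a concentration inequality to reputations. We show that neither step is needed. Whatever the attacker has done, the gain of an honest report at full influence is a log-likelihood ratio, and this controls both its mean and its second moment. One potential function then bounds the information lost from each honest agent under every attack. We obtain the theorem for the same algorithm and parameters, with a slightly smaller bound. We also prove the bounded variance property that the original analysis assumes.

## 1 Introduction

A learner that pools data from many sources must decide how far to trust each of them. Prediction markets suggest a rule: give each source a small budget, pay it for improving the forecast, and let its influence grow with its wealth. [Kutty and Sami, 2011] turned this rule into the *conjugate-prior algorithm* for learning exponential families. Their main result (Theorem 7 there) is that its regret, relative to a learner that knows the set $\mathcal H$ of honest agents, is at most

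$$
D\left\{\sum_{i\in\mathcal H}\left[2+\frac8\alpha+\frac{8}{3\alpha}\log(1+e^{-r_{i1}})\right]+\sum_{i\notin\mathcal H}\frac1\alpha\log(1+e^{r_{i1}})\right\}. \tag{1}
$$

Here $D$ is the scale of the market, $\alpha$ is a learning rate, and $r_{i1}$ is the initial reputation of agent $i$. The bound does not depend on the number of items.

The difficulty is that an attacker may report before an honest agent, and so change what that agent earns. The original proof handles this by reordering the reports. It represents KL-divergence as a double integral of variances, derives a damage reduction theorem, introduces phantom agents with negatively weighted data, and accounts for the gain that reordering transfers between agents. A separate argument, using Bennett's inequality and a comparison of sums with integrals, controls the growth of honest reputations.

In this paper, we analyze the reports in the order in which they arrive. At full influence, an honest datapoint $x$ earns $D^{-1}\log(p(x)/q(x))$, where $p$ is its true density and $q$ is the market's predictive density. The attacker can change $q$, but must do so before seeing $x$, and $q$ remains a probability density. This observation replaces the reordering argument. A one-step potential inequality replaces the concentration argument. The proof uses only Jensen's inequality and one-variable calculus.

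Section 2 describes the model. Section 3 treats a single report, Section 4 follows a single agent across items, and Section 5 derives (1). Section 6 concludes. All proofs are in Appendix A, and Appendix B lists the notation.

### 1.1 Related Work

The model, the algorithm and the bound (1) are due to [Kutty and Sami, 2011], whose proof is the only earlier one known to us. We retain their division of regret into damage and information loss. Our Theorem 5 is their damage bound, proved with their budget function by a shorter calculation. Their algorithm builds on market scoring rules [Hanson, 2003] and the influence limiter [Resnick and Sami, 2007]. [Abernethy et al., 2014] later studied budget-limited traders in exponential family markets, showing that damage is bounded and that informative traders expect their budgets to grow. We have not been able to consult the related dissertation [Kutty, 2015].

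Our tools have close precedents. Lemma 4 is a variant of the logarithmic inequality behind the Prod algorithm of [Cesa-Bianchi et al., 2007]. [Gaillard et al., 2014] and [Koolen et al., 2016] show that second-order guarantees give constant regret in stochastic settings where a second moment is bounded by a mean. Theorem 6 follows the same principle. The upper bound in Lemma 3 is a known comparison for bounded log-likelihood ratios [Yang and Barron, 1998]; see [van Erven et al., 2015] for the general relation between such exponential-moment and second-moment conditions. Our contribution is to apply these ideas directly to the attacked market, with a potential that recovers the constants in (1). Every inequality we need, other than Jensen's, is proved below.

## 2 Model

We work in the revealed parameter model of [Kutty and Sami, 2011]. An exponential family and its conjugate priors have densities

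$$
p_\beta(x)=e^{\beta\cdot\phi(x)-\psi(\beta)},\qquad P^*_{\mathbf b}(\beta)=e^{\mathbf b\cdot\beta^*-\psi^*(\mathbf b)},\qquad \beta^*=(\beta,-\psi(\beta)),
$$

with respect to fixed base measures. As in the original theorem, $|\phi(x)|\le1$ for all $x$, and $|\beta^*|\le D'$ on the parameter set. Put $D=2\sqrt2D'$. Then $|\log p_\beta(x)|=|(\phi(x),1)\cdot\beta^*|\le D/2$, so

$$
e^{-D}\le \frac{p_\theta(x)}{p_\beta(x)}\le e^{D}\qquad\text{for all }\theta,\beta,x. \tag{2}
$$

**Agents and data** Items $k=1,\dots,M$ arrive in turn. Their parameters $\beta_k$ are drawn independently from known conjugate priors, which may vary with $k$. On item $k$, an arbitrary fixed subset of the honest agents $\mathcal H$ report independent samples from $p_{\beta_k}$, in an arbitrary fixed order. The learner, who does not know $\mathcal H$, forecasts a density $Q_k$ for $\beta_k$. Then $\beta_k$ is revealed. We write $E_k$ for expectation conditional on everything that happened before item $k$.

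**Attack strategies** An attacker controls the identities outside $\mathcal H$, and may insert their reports before, between or after the honest ones. What it inserts at any point is an arbitrary function of the history of earlier items and the honest data already reported on this item. A randomized attacker is covered by conditioning on its coins. Each identity reports at most once per item, as is implicit in the original algorithm, which assigns one bounded gain to each identity on each item.

**Regret** The omniscient learner forecasts the posterior $Q_k^O$ given the honest data alone. The regret is the supremum, over honest sets, priors and attacks, of the expected reduction in log score

$$
\sum_{k=1}^M E\left[\log Q^O_k(\beta_k)-\log Q_k(\beta_k)\right]. \tag{3}
$$

(The display in Definition 4 of the original paper has the opposite sign. Its wording and its proofs refer to (3).)

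## 3 Market Gains and Likelihood Ratios

In this section, we describe the market for one item $k$. Each agent $i$ has an *influence* $y_{ik}\in(0,1]$, determined before the item begins.

The market starts at the prior. A report $x$ with influence $y$ changes the state $\mathbf b$ to $\mathbf b+y(\phi(x),1)$. In other words, the current density $Q$ becomes

$$
Q'(\beta)=\frac{Q(\beta)\,p_\beta(x)^y}{\int Q(\theta)\,p_\theta(x)^y\,d\theta}. \tag{4}
$$

The forecast $Q_k$ is the density after the last report. The reporting agent's *gain* is

$$
G_{ik}=\frac1D\log\frac{Q'(\beta_k)}{Q(\beta_k)}.
$$

Let $U_{ik}$ be the gain that the same report would have earned, from the same $Q$, with influence 1. By (4),

$$
U_{ik}=\frac1D\log\frac{p_{\beta_k}(x)}{q(x)},\qquad\text{where } q(x)=\int Q(\theta)\,p_\theta(x)\,d\theta. \tag{5}
$$

The omniscient learner is this market with no attack and all influences equal to 1. We write $U^O_{ik}$ for the gain of an honest agent $i$ in that market. Her *informativeness*, in units of $D$, is $h_{ik}=E\,U^O_{ik}$. If $i$ does not report on item $k$, all these quantities are zero.

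**Lemma 1** *Every report satisfies $-1\le U_{ik}\le G_{ik}/y_{ik}\le1$.*

The next lemma contains all that we need to know about the attacker's effect on honest agents.

**Lemma 2** *Under any attack, every honest agent $i$ satisfies*

$$
E_kU_{ik}\ge h_{ik}\qquad\text{and}\qquad E_k\,e^{-DU_{ik}}=1.
$$

The identity in Lemma 2 ties the second moment of the gain to its mean.

**Lemma 3** *Let $U$ be a random variable with $|U|\le1$ and $Ee^{-DU}=1$, and put $\mu=EU$. Then $\mu\ge0$ and*

$$
\left(\frac2D-1\right)\mu\le EU^2\le\left(\frac2D+1\right)\mu.
$$

## 4 Budget-limited Markets

### 4.1 Influence Limits and Scoring

The algorithm computes influences from *reputations* $r_{ik}$, starting from arbitrary real values $r_{i1}$. Given a parameter $0<\alpha\le1/8$, it sets

$$
y_{ik}=\frac{e^{r_{ik}}}{1+e^{r_{ik}}},\qquad g_{ik}=\frac{\alpha G_{ik}}{y_{ik}},\qquad r_{i(k+1)}=r_{ik}+S(g_{ik}),
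$$

where $S(g)=g-\frac34g^2$. The *budget* at reputation $r$ is $B(r)=\log(1+e^r)$. By Lemma 1, $g_{ik}$ lies in $[-\frac18,\frac18]$. The function $S$ is increasing on this interval, and satisfies two estimates.

**Lemma 4** *If $|g|\le1/8$, then $e^{S(g)}\le1+g$ and $e^{-S(g)/3}\le1-\frac13(g-g^2)$.*

### 4.2 Damage and Information Loss Bounds

The first estimate shows that an agent's losses are paid for out of her budget.

**Theorem 5** *For every agent $i$ and every realization of the data,*

$$
\sum_{k=1}^M G_{ik}\ge-\frac1\alpha B(r_{i1}).
$$

The second estimate shows that, for an honest agent, $e^{-r_{ik}/3}$ shrinks in expectation at a rate proportional to her expected gain at full influence. A concave function of this quantity serves as a potential that pays for her information loss.

**Theorem 6** *Suppose that $\alpha\le\min\{1/8,D/4\}$. Under any attack, every honest agent $i$ satisfies*

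$$
\sum_{k=1}^M\left(h_{ik}-EG_{ik}\right)\le\frac8\alpha+\frac8{3\alpha}\max\{0,-r_{i1}\}.
$$

## 5 Proving the Regret Bound

Theorems 5 and 6 both hold under every attack, so they can be added. It remains to check that they cover the original choice of $\alpha$.

[Kutty and Sami, 2011] take $\alpha=\min\{1/8,1/(4c)\}$, where $c$ is a constant for which their *bounded variance* property holds. This property says that, whatever the other influences are, the variance of an honest agent's gain at full influence is at most $c$ times its mean. We use only the case of no attack and all influences equal to 1:

$$
\operatorname{Var}U^O_{ik}\le c\,h_{ik}\qquad\text{for all }i\in\mathcal H\text{ and all }k. \tag{6}
$$

**Theorem 7** *Let $0<\alpha\le1/8$. Suppose that either*

*(a) $\alpha\le D/4$, or*

*(b) $\alpha\le1/(4c)$ for some $c>0$ satisfying (6).*

*Then the regret of the conjugate-prior algorithm is at most*

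$$
D\left\{\sum_{i\in\mathcal H}\left[\frac8\alpha+\frac8{3\alpha}\max\{0,-r_{i1}\}\right]+\sum_{i\notin\mathcal H}\frac1\alpha B(r_{i1})\right\}.
$$

Since $\max\{0,-r\}\le\log(1+e^{-r})$, case (b) gives the original bound (1), without its additive 2. Case (a) requires no variance hypothesis. In fact, Lemmas 1–3 show that the bounded variance property always holds with $c=1+2/D$, even under attack. The original paper leaves this property unproved.

## 6 Conclusion and Future Work

The regret bound rests on two facts: a trader's losses are covered by her budget, and an honest trader's gain at full influence is a log-likelihood ratio against a density chosen before her sample is seen. The exponential family enters only through (2) and (4). Theorem 7 therefore holds for the update (4) with any prior and any family of positive densities satisfying (2).

The argument does use the revealed parameter and the correctness of the prior. It does not settle the question of Kutty and Sami about a regret bound when only a sample from $p_{\beta_k}$ is revealed.

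## A Proofs of theorems

We drop the agent index $i$ when it is fixed. Lemmas 1 and 2 are trivial for an agent who does not report.

### A.1 Proofs for Section 3

**Proof of Lemma 1:** Put $R(\theta)=p_\theta(x)/p_{\beta_k}(x)$ and $y=y_k$. By (2) and Jensen's inequality,

$$
e^{-Dy}\le\int QR^y\,d\theta\le\left(\int QR\,d\theta\right)^y\le e^{Dy}.
$$

By (4) and (5), the two middle terms are $e^{-DG_k}$ and $e^{-DyU_k}$. Take logarithms and divide by $-Dy$. ■

**Proof of Lemma 2:** Condition on the earlier items, and let $v$ be the honest data on item $k$ that precede the report $x$. All preceding attack reports are functions of $v$. Hence so is the probability density $q$ in (5).

Let $m$ be the conditional density of $x$ given $v$. This is the omniscient learner's predictive density, so $D(U_k-U^O_k)=\log(m(x)/q(x))$. By Jensen's inequality,

$$
D\,E_k[U_k-U_k^O\mid v]=-\int m\log\frac qm\,dx\ge-\log\int q\,dx=0.
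$$

The items are independent, so $E_kU_k^O=h_k$. Averaging over $v$ gives the first claim.

Given both $v$ and $\beta_k$, the report has density $p_{\beta_k}$. Therefore

$$
E_k[e^{-DU_k}\mid v,\beta_k]=\int p_{\beta_k}\frac{q}{p_{\beta_k}}\,dx=1,
$$

and averaging gives the second claim. ■

**Proof of Lemma 3:** The function $f(z)=e^{-z}-1+z$ is nonnegative and convex, with $f(0)=0$. Thus $0\le f(tz)\le tf(z)$ for $t\in[0,1]$. The derivative of $z^2-2f(z)$ is $2f(z)$, so

$$
|z^2-2f(z)|=2|z|\int_0^1f(tz)\,dt\le|z|f(z).
$$

By hypothesis $Ef(DU)=D\mu$, which shows that $\mu\ge0$. Put $z=DU$, use $|z|\le D$, and take expectations. This gives $|D^2EU^2-2D\mu|\le D^2\mu$. ■

### A.2 Proofs for Section 4

**Proof of Lemma 4:** For $|u|\le1/8$,

$$
\log(1+u)=u-\int_0^u\frac{t}{1+t}\,dt\ge u-\frac47u^2.
$$

Taking $u=g$ gives the first estimate. For the second, take $u=-\frac13(g-g^2)$. Then $|u|\le\frac38|g|$, so $\frac47u^2\le\frac9{112}g^2\le\frac1{12}g^2$. Hence $\log(1+u)\ge-\frac13g+\frac14g^2=-S(g)/3$. ■

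**Proof of Theorem 5:** By Lemma 4,

$$
B(r_{k+1})-B(r_k)=\log\left(1-y_k+y_ke^{S(g_k)}\right)\le\log(1+y_kg_k)\le y_kg_k=\alpha G_k.
$$

Sum over $k$ and use $B(r_{M+1})\ge0$. ■

**Proof of Theorem 6:** Put $\mu_k=E_kU_k$ and $w_k=e^{-r_k/3}$. Lemmas 1–3 give $\mu_k\ge0$ and

$$
\alpha E_kU_k^2\le\left(\frac{2\alpha}D+\alpha\right)\mu_k\le\frac58\mu_k.
$$

Lemma 1 also gives $-\frac18\le\alpha U_k\le g_k\le\frac18$, so $S(g_k)\ge S(\alpha U_k)$. By Lemma 4,

$$
\frac{E_kw_{k+1}}{w_k}\le E_k\,e^{-S(\alpha U_k)/3}\le1-\frac\alpha3\left(\mu_k-\alpha E_kU_k^2\right)\le1-\frac\alpha8\mu_k. \tag{7}
$$

Define the potential

$$
F(w)=\begin{cases}w,&0<w\le1,\\ 1+\log w,&w\ge1.\end{cases}
$$

It is positive, increasing, differentiable and concave, and

$$
w_kF'(w_k)=\min\{1,w_k\}\ge\frac{w_k^3}{1+w_k^3}=1-y_k.
$$

Bounding $F$ by its tangent at $w_k$ and applying (7), we get

$$
F(w_k)-E_kF(w_{k+1})\ge F'(w_k)\left(w_k-E_kw_{k+1}\right)\ge\frac\alpha8(1-y_k)\mu_k\ge\frac\alpha8\left(h_k-E_kG_k\right).
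$$

The last step uses $\mu_k\ge h_k$ (Lemma 2) and $y_k\mu_k\le E_kG_k$ (Lemma 1). Take expectations and sum over $k$. Since $F>0$,

$$
\sum_{k=1}^M(h_k-EG_k)\le\frac8\alpha F(w_1)\le\frac8\alpha\left(1+\frac13\max\{0,-r_1\}\right).\qquad\blacksquare
$$

### A.3 Proofs for Section 5

**Proof of Theorem 7:** Fix the honest set, the priors and the attack. Both learners start each item at the same prior, and the gains on that item telescope. Hence (3) equals

$$
D\left\{\sum_{i\in\mathcal H}\sum_{k=1}^M(h_{ik}-EG_{ik})-\sum_{i\notin\mathcal H}\sum_{k=1}^MEG_{ik}\right\}. \tag{8}
$$

In case (a), apply Theorem 6 to the first double sum and Theorem 5 to the second.

In case (b), note that every $h_{ik}$ lies in $[0,1]$, by Lemmas 1–3 applied to the omniscient market. If all of them are zero, Lemmas 1 and 2 give $EG_{ik}\ge0$ for honest $i$. The first double sum in (8) is then nonpositive, and Theorem 5 suffices. Otherwise, choose $h=h_{ik}>0$. By Lemma 3 and (6),

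$$
\left(\frac2D-1\right)h\le E\left[(U^O_{ik})^2\right]\le ch+h^2\le(c+1)h.
$$

Thus $2\alpha/D\le\alpha c+2\alpha\le\frac12$, and case (a) applies. ■

## B Notation

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $M$ | honest set, number of items |
| $\beta_k$, $p_{\beta_k}$ | true parameter and data density of item $k$ |
| $D$, $\alpha$ | market scale, learning rate |
| $E_k$ | expectation given the history before item $k$ |
| $Q$, $q$ | market's densities for the parameter and for the next datapoint |
| $r_{ik}$, $y_{ik}$ | reputation and influence of agent $i$ on item $k$ |
| $G_{ik}$, $U_{ik}$ | actual gain, gain at full influence |
| $U^O_{ik}$, $h_{ik}$ | gain in the omniscient market, and its mean |
| $S$, $B$, $F$ | scoring function, budget, potential for honest agents |
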